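\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ps}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
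\newtheorem{rmk}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}
\title{The cost of invariant sensitivity indices for multidimensional outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=f(X_1,\ldots,X_p)\in\R^k$, where $p$ is fixed and the inputs are independent and uniform. We assume that $Y$ has a well-conditioned covariance and bounded fourth moments, and we put no smoothness assumption on $f$. Consider any index that is a function of the covariance matrices of the Hoeffding decomposition, is invariant under isometry and replication of the output, and is continuous in a natural sense. We study its minimax estimation error over all sequential designs with $N$ runs. When $k^{1-2/m}\ll N\ll k^{1-2/(m+1)}$ for an integer $m\geq2$, we find the exact limit of this error. It is half the largest gap in the index between two families of matrices whose products of at most $m$ factors have the same normalized traces. A fixed Pick and Freeze design attains the limit. Thus the cost of consistent estimation is either free of $k$, or of order one of $k^{1/3},k^{1/2},k^{3/5},\ldots$, or at least $k^{1-o(1)}$. Among traces weighted by a power of the output covariance, exactly two have a cost free of $k$. One is the generalized Sobol index. Both can be estimated at rate $N^{-1/2}$ for functional outputs with bounded kurtosis.
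\end{abstract}

\noindent{\bf Keywords:} Sensitivity analysis, Sobol indices, vector output, Pick and Freeze method, sequential designs, minimax risk, matrix invariants.\\
{\bf Mathematics Subject Classification.} 62C20, 62G05, 62H12, 62L05.

\tableofcontents

\section{Introduction}
A computer model is often expensive to run, and one run may return thousands of numbers, such as a trajectory or a map. Global sensitivity analysis treats the inputs as independent random variables and asks how much each group $\uu$ of inputs contributes to the variability of the output $Y$. For a scalar output the usual answer is the Sobol index \cite{sobol}, which is a ratio of two variances. It is estimated by the Pick and Freeze method, whose asymptotic theory is given in \cite{janon}. For $Y\in\R^k$, the two variances become matrices, $C_\uu=\Cov(\E(Y|X_\uu))$ and $\Sigma=\Cov(Y)$, and there are many ways to compare them. The ratio of traces $S^\uu=\Tr(C_\uu)/\Tr(\Sigma)$ comes from \cite{lmm} and \cite{gjkl}. Frobenius norms are used in \cite{lamboni}, and matrix-valued indices and estimators are studied in \cite{milton,sao}.

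Gamboa, Janon, Klein and Lagnoux \cite{gjkl} proposed two criteria for choosing an index: invariance and ease of estimation. They proved that invariance under isometry singles out $S^\uu$ among the ratios $\Tr(MC_\uu)/\Tr(M\Sigma)$ with a fixed matrix $M$. They also showed that it does not do so in general, since $T^\uu=\Tr(\Sigma^{-1}C_\uu)/k$ is invariant too. Their second criterion remained informal. It raises two questions. How many runs does a given invariant index require? Can a better design, in which each run is chosen in view of the earlier ones, reduce this number?

We answer both questions for all bounded indices that depend on the Hoeffding covariance matrices, are invariant under isometry and replication, and satisfy a continuity condition. The number of inputs is fixed. The models have a well-conditioned covariance and bounded fourth moments, and as in \cite{gjkl} they are only assumed measurable. Define the \emph{degree} of an index as the least $m$ such that the index is determined by the normalized traces of products of at most $m$ Hoeffding matrices. Degrees one and two have a cost free of $k$. An index of finite degree $m\geq3$ can be estimated consistently if and only if $N\gg k^{1-2/m}$. Between two consecutive thresholds we compute the exact limit of the minimax error of every such index, including those of infinite degree. A fixed Pick and Freeze design attains this limit, so that sequential designs do not improve it.

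The closest earlier results concern an i.i.d. sample and a single covariance matrix. Kong and Valiant \cite{kv}, building on Li, Nguyen and Woodruff \cite{lnw}, estimate $\Tr(\Sigma^m)$ from order $k^{1-2/m}$ observations by multiplying scalar products along cycles. They note that this order is necessary for relative accuracy over all covariance matrices. Our estimator adapts their idea to Pick and Freeze samples. The same exponents are the transition points in the approximation of white Wishart laws \cite{bder,jiangli,cw}. Lower bounds by moment matching, and their duality with polynomial approximation, go back to \cite{lns}; see \cite{fow} for a recent use with quantum spectra.

The main new step is the lower bound. It has to hold for several matrices that do not commute, and for dependent observations whose dependence is chosen by the statistician as the data arrive. We change the model one block at a time, as in Lindeberg's method. The likelihood of one block is a spherical integral, which we treat by a Fourier representation and Laplace's method, in the spirit of \cite{omh}. We then compare the two likelihoods through their gradients in the last observation. Invariant theory cancels the leading terms for every possible design, and this is what allows the design to be sequential.

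The plan is as follows. Section \ref{sec:motiv} gives two examples. Section \ref{sec:def} defines the indices and states the main theorems. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. In Section \ref{sec:choice} we compute the limiting error of weighted traces, with a closed formula for $T^\uu$, and return to the choice of an index. Section \ref{sec:func} deals with functional outputs.

\section{Motivation}\label{sec:motiv}
In both examples the model is additive, $Y=f_1(X_1)+f_2(X_2)$, and $A_i$ is the covariance matrix of $f_i(X_i)$.

\begin{ex}\label{ex:rank}
Take $k=5$ and
\[A_1=\tfrac14\diag(1,1,4,0,0),\qquad A_2=\tfrac14\diag(0,0,0,3,3).\]
Then $S^{\bf 1}=S^{\bf 2}=1/2$, while $T^{\bf 1}=3/5$ and $T^{\bf 2}=2/5$. Exchanging $A_1$ and $A_2$ reverses the ranking given by $T$. Since $1+1+4=3+3$ and $1+1+16=9+9$, this exchange preserves the trace of every product of one or two matrices. The same is true if the blocks are repeated to fill a large dimension $k$. Theorem \ref{thm:exact} shows that, with $o(k^{1/3})$ runs, no design estimates $T^{\bf 1}$ with a worst-case error asymptotically below $1/10$, even when the spectrum of $\Sigma$ lies in $[1/4,1]$.
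\end{ex}

\begin{ex}\label{ex:comm}
If $A_1$ and $A_2$ commute, there is a basis of the output space in which the variances and scalar Sobol indices of the coordinates determine both matrices. One may check this by estimating $k^{-1}\|A_1A_2-A_2A_1\|_2^2$, where $\|\cdot\|_2$ is the Frobenius norm. Let $A_i=\frac14\Id+\frac18E_i$, with either
\[E_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad E_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\]
or $E_1=\diag(1,1,-1,-1)$ and $E_2=\diag(1,-1,1,-1)$. Only the second pair commutes. Yet all products of at most three factors have the same normalized trace in the two cases. The squared norm of the commutator thus has degree four, and Theorem \ref{thm:rate} shows that its cost is of order $\sqrt k$.
\end{ex}

\section{Regular indices}\label{sec:def}

\subsection{Definition of the indices and of the risk}
Fix $p\geq2$ and let $X$ be uniform on $[0,1]^p$. The letter $\vv$ runs over the $q=2^p-1$ nonempty subsets of $\{1,\ldots,p\}$. A square integrable output $Y=f(X)\in\R^k$ has a Hoeffding decomposition $Y=\E(Y)+\sum_\vv f_\vv(X_\vv)$. Let $A_\vv$ be the covariance matrix of $f_\vv(X_\vv)$ and let $A(f)=(A_\vv)_\vv$. Then
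\[\Sigma=\sum_\vv A_\vv,\qquad C_\uu=\sum_{\vv\subset\uu}A_\vv .\]
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_s$ for Schatten norms. Symmetric matrices are ordered as quadratic forms.

Fix $\lambda\in(0,1)$ and $L\geq3$. Let $\cA_k$ be the convex set of families $A=(A_\vv)_\vv$ of positive semidefinite matrices of size $k$ such that $\lambda\Id\leq\Sigma\leq\Id$. Let $\cF_k$ be the set of measurable $f:[0,1]^p\to\R^k$ such that
\[A(f)\in\cA_k\qquad\text{and}\qquad\E\ps{\theta,Y-\E Y}^4\leq L\quad\text{for all unit vectors }\theta .\]
Direct sums of families are taken term by term, and $A^{\oplus n}$ is the sum of $n$ copies of $A$.

\begin{defi}\label{def:reg}
A \emph{regular index} is a bounded function $J:\bigcup_k\cA_k\to\R$ with the following properties.
\begin{enumerate}
\item (Isometry) $J((OA_\vv O^t)_\vv)=J(A)$ for every orthogonal matrix $O$.
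\item (Replication) $J(A^{\oplus n})=J(A)$ for every $n\geq1$.
\item (Continuity) $J$ is continuous on each $\cA_k$, and there is a nondecreasing function $\eta$ with $\eta(0+)=0$ such that
\[|J(A\oplus D)-J(A)|\leq\eta\big(l/(k+l)\big),\qquad A\in\cA_k,\ D\in\cA_l .\]
\end{enumerate}
We write $J(f)$ for $J(A(f))$.
\end{defi}

The second property links the different dimensions: stacking independent replicates of a model does not change the index. The third says in particular that a small proportion of the coordinates has a small effect. The indices $S^\uu$, $T^\uu$ and $\|C_\uu\|_2/\|\Sigma\|_2$ are regular. So is any uniformly continuous function of finitely many normalized traces of products of continuous functions of the matrices $A_\vv$ and $C_\vv$.

A \emph{design} with $N$ runs chooses points $x_1,\ldots,x_N\in[0,1]^p$ and observes the vectors $f(x_a)$. Each $x_a$ may be any measurable function of the earlier observations and of an auxiliary random variable. An estimator $\widehat J$ is a measurable function of all these data. The minimax risk is
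\[\cR_{k,N}(J)=\inf_{\text{design},\,\widehat J}\ \sup_{f\in\cF_k}\E|\widehat J-J(f)| .\]
It is nonincreasing in $N$.

\subsection{The degree of an index}
For $A\in\cA_k$, let $\mu_m(A)$ be the vector of the numbers
\[\frac1k\Tr(A_{\vv_1}\cdots A_{\vv_j}),\qquad 1\leq j\leq m .\]
For $\tau\geq0$ set
\[\omega_m(J,\tau)=\sup\big\{|J(A)-J(A')|:\ |\mu_m(A)-\mu_m(A')|\leq\tau\big\},\qquad\omega_m(J)=\omega_m(J,0),\]
where $A$ and $A'$ range over $\bigcup_k\cA_k$. For $m=0$ there is no constraint.

\begin{defi}
The \emph{degree} of $J$ is the least $m\geq0$ such that $\omega_m(J)=0$. It is infinite if there is no such $m$.
\end{defi}

\begin{lem}\label{lem:approx}
If $J$ is regular and $m\geq1$, then $\omega_m(J,\tau)\to\omega_m(J)$ as $\tau\to0$.
\end{lem}

\begin{proof}
Let $\mathcal E$ be the linear span of all differences $\mu_m(A)-\mu_m(A')$, and let $l=\dim\mathcal E$. Finitely many differences span $\mathcal E$, and by replication we may take all the families involved in the same $\cA_d$. Along the segment joining two of them, $\mu_m$ is a polynomial whose derivative lies in $\mathcal E$ and integrates to the difference. Hence there are segments $D_1(\cdot),\ldots,D_l(\cdot)$ in $\cA_d$ and points $t_j\in(0,1)$ such that the vectors $(\mu_m\circ D_j)'(t_j)$ form a basis of $\mathcal E$. Apply the inverse function theorem to
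\[(s_1,\ldots,s_l)\mapsto\mu_m\Big(\bigoplus_jD_j(s_j)\Big)=\frac1l\sum_j\mu_m(D_j(s_j)).\]
We get $\tau_0>0$ such that every vector of $\mathcal E$ of norm at most $\tau_0$ has the form $\mu_m(D)-\mu_m(D')$.

Now let $|\mu_m(A)-\mu_m(A')|\leq\tau\leq\tau_0$ and $n=\lfloor\tau_0/\tau\rfloor$. Choose $D,D'$ with $\mu_m(D)-\mu_m(D')=n(\mu_m(A')-\mu_m(A))$, and replicate so that the four families have the same size. Then $A^{\oplus n}\oplus D$ and $A'^{\oplus n}\oplus D'$ have the same $\mu_m$. Therefore $|J(A)-J(A')|\leq\omega_m(J)+2\eta(1/(n+1))$.
\end{proof}

\subsection{The degree determines the cost}
In the two theorems, $p$, $\lambda$, $L$ and $J$ are fixed.

\begin{thm}[Exact limit of the risk]\label{thm:exact}
Let $J$ be a regular index and let $m\geq2$ be an integer. Suppose that $k\to\infty$ and that $N=N(k)$ satisfies
\[\frac{N}{k^{1-2/m}}\to\infty,\qquad\frac{N}{k^{1-2/(m+1)}}\to0 .\]
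Then
\[\cR_{k,N}(J)\longrightarrow\frac12\,\omega_m(J).\]
The limit is attained with a Pick and Freeze design that does not depend on the observations or on $J$.
\end{thm}

Set
\[\varepsilon_m(k,N)=\min\Big(1,\ \frac1{\sqrt N}+\frac{k^{m/2-1}}{N^{m/2}}\Big).\]

\begin{thm}[Rate for a finite degree]\label{thm:rate}
Let $J$ be a regular index of finite degree $m\geq1$.
\begin{enumerate}
\item There are $c>0$ and $k_0$ such that $\cR_{k,N}(J)\geq c\,\varepsilon_m(k,N)$ for all $k\geq k_0$ and $N\geq1$.
\item If $J$ is a Lipschitz function of $\mu_m$, there is $C$ such that $\cR_{k,N}(J)\leq C\,\varepsilon_m(k,N)$ for all $k$ and $N$.
\item With or without this Lipschitz condition, as $k\to\infty$, we have $\cR_{k,N}(J)\to0$ if and only if $\varepsilon_m(k,N)\to0$.
\end{enumerate}
\end{thm}

\begin{rmk}
For $N\sim k^\alpha$ with $0<\alpha<1$, the limiting risk is a step function of $\alpha$. It can jump only at $\frac13,\frac12,\frac35,\frac23,\ldots$. These points are the same for all regular indices, and only the heights of the steps depend on $J$. We do not determine the exact limit at the jumps.
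\end{rmk}

\section{Estimation of a regular index}\label{sec:upper}

\subsection{A Pick and Freeze estimator of traces of products}
In this subsection $Y$ takes its values in a separable Hilbert space, and we assume only that
\begin{equation}\label{eq:kurt}
\E|Y|^2<\infty,\qquad\E\ps{\theta,Y-\E Y}^4\leq L_*\ps{\theta,\Sigma\theta}^2\quad\text{for all }\theta,
\end{equation}
with $L_*\geq1$. The models of $\cF_k$ satisfy this with $L_*=L/\lambda^2$.

Let $Y^\uu=f(X_\uu,X'_{\sim\uu})$, where $X'$ is an independent copy of $X$ and $\sim\!\uu$ is the complement of $\uu$. Let $(\widetilde Y,\widetilde Y^\uu)$ be an independent copy of $(Y,Y^\uu)$. With four runs we obtain
\[V=(Y-\widetilde Y)/\sqrt2,\qquad V'=(Y^\uu-\widetilde Y^\uu)/\sqrt2 .\]
Both vectors are centered, have covariance $\Sigma$ and satisfy \eqref{eq:kurt} with the constant $2L_*$. Moreover $\E(VV'^t)=C_\uu$. Given groups $\uu_1,\ldots,\uu_m$, let $\widehat C_j$ be the mean of $n$ independent copies of $VV'^t$ for the group $\uu_j$. We use independent samples for different $j$, even if the groups coincide. Then
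\[\widehat t=\Tr(\widehat C_1\cdots\widehat C_m)\]
is an unbiased estimator of $\Tr(C_{\uu_1}\cdots C_{\uu_m})$, based on $4mn$ runs.

\begin{proposition}\label{prop:var}
Under \eqref{eq:kurt}, there is $C$ depending only on $m$ and $L_*$ such that
\[\Var(\widehat t\,)\leq C\Big[\frac{(\Tr\,\Sigma^m)^2}{n}+\sum_{s=2}^m\Big(\frac{\Tr\,\Sigma^2}{n}\Big)^s\|\Sigma\|^{2(m-s)}\Big].\]
\end{proposition}

\begin{proof}
Minkowski's inequality gives, for any bounded operator $M$,
\begin{equation}\label{eq:mink}
\E|MV|^4\leq2L_*\big(\Tr(M\Sigma M^t)\big)^2,
\end{equation}
and likewise for $V'$. Write $\widehat C_j=C_{\uu_j}+(\widehat C_j-C_{\uu_j})$ and expand the product. The resulting terms are orthogonal. Consider a term with $s\geq1$ centered factors. Its second moment is $n^{-s}$ times its value for $n=1$. Centering is an orthogonal projection, so this second moment is at most
\begin{equation}\label{eq:cycle}
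n^{-s}\,\E\prod_{l=1}^s\ps{V'_l,M_lV_{l+1}}^2 .
\end{equation}
Here the pairs $(V_l,V'_l)$ are independent, $V_{s+1}=V_1$, and $M_l$ is a product of $e_l-1$ operators $C_{\uu_j}$, with $e_l\geq1$ and $\sum_le_l=m$. Recall that $0\leq C_{\uu_j}\leq\Sigma$.

Let $s\geq2$. The expectation in \eqref{eq:cycle} is the trace of a product of $s$ integral operators, and is at most the product of their Hilbert--Schmidt norms. By \eqref{eq:kurt}, \eqref{eq:mink} and H\"older's inequality for Schatten norms, these norms satisfy
\[\big(\E\ps{V'_l,M_lV_{l+1}}^4\big)^{1/2}\leq2L_*\|\Sigma^{1/2}M_l\Sigma^{1/2}\|_2^2\leq2L_*\Tr(\Sigma^{2e_l})\leq2L_*\Tr(\Sigma^2)\|\Sigma\|^{2e_l-2}.\]
For $s=1$, the polar decomposition of $M=M_1$ gives $|\ps{V',MV}|\leq|(MM^t)^{1/4}V'|\,|(M^tM)^{1/4}V|$. By Cauchy--Schwarz, \eqref{eq:mink} and H\"older's inequality, the expectation is at most
\[2L_*\|\Sigma\|_m^2\|M\|_{m/(m-1)}^2\leq2L_*(\Tr\,\Sigma^m)^2.\qedhere\]
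\end{proof}

\subsection{Proof of the upper bounds}
Each $A_\vv$ is a fixed linear combination of the $C_\uu$, by M\"obius inversion. Share the $N$ runs among the finitely many products of at most $m$ matrices $C_\uu$. On $\cF_k$ we have $\|\Sigma\|\leq1$ and $\Tr\,\Sigma^j\leq k$. Also $(k/n)^s\leq(k/n)^2+(k/n)^m$ for $2\leq s\leq m$. Proposition \ref{prop:var} therefore yields an estimator $\widehat\mu$, with coordinates truncated to $[-1,1]$, such that
\begin{equation}\label{eq:muhat}
\sup_{f\in\cF_k}\E|\widehat\mu-\mu_m(A(f))|\leq C\varepsilon,\qquad\varepsilon=\varepsilon_m(k,N).
\end{equation}
If $N$ is too small to allow $n\geq1$, we take $\widehat\mu=0$.

If $J=\Phi\circ\mu_m$ with $\Phi$ Lipschitz, extend $\Phi$ to the whole space with the same constant and use $\Phi(\widehat\mu)$. This proves part 2 of Theorem \ref{thm:rate}.

For a general regular index, let $\widehat J$ be the midpoint of the infimum and the supremum of
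\[\{J(A):\ A\in\cA_k,\ |\mu_m(A)-\widehat\mu|<\sqrt\varepsilon\},\]
and let $\widehat J=0$ if this set is empty. The infimum and the supremum are semicontinuous in $\widehat\mu$, hence measurable. By \eqref{eq:muhat} and Markov's inequality, the set contains $J(f)$ with probability at least $1-C\sqrt\varepsilon$. Thus
\begin{equation}\label{eq:upper}
\cR_{k,N}(J)\leq\tfrac12\,\omega_m(J,2\sqrt\varepsilon)+C\sqrt\varepsilon\qquad\text{for all }k,N .
\end{equation}
With Lemma \ref{lem:approx}, this gives the upper bound in Theorem \ref{thm:exact} and the sufficiency in part 3 of Theorem \ref{thm:rate}.

\section{Lower bounds for sequential designs}\label{sec:lower}

\subsection{Random models}\label{sec:random}
Say that $A\in\cA_k$ is \emph{interior} if every $A_\vv$ is positive definite and $\lambda\Id<\Sigma<\Id$. An example is the \emph{white} family $W_k$, all of whose matrices equal $\sigma\Id_k$, where $\sigma=(1+\lambda)/(2q)$.

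Cut $[0,1]$ into $R$ equal intervals, and let $\bar x\in\{1,\ldots,R\}^p$ be the cell containing $x$. Take independent standard Gaussian vectors $g_\vv(i)\in\R^k$, for all $\vv$ and all $i\in\{1,\ldots,R\}^\vv$, and an independent Haar orthogonal matrix $O$. For an interior $A$, define
\[F_A(x)=\sum_\vv A_\vv^{1/2}g_\vv(\bar x_\vv),\qquad f_A=OF_A .\]
Once drawn, $f_A$ is a deterministic model. We always let $R\to\infty$ first, with $k$ and $N$ fixed.

The moments of order at most four of $Y=F_A(X)$, and the matrices $\E(Y(Y^\uu)^t)$, are averages over cells or pairs of cells. The terms of these averages have bounded second moments. Two terms are independent if they share no coordinate value, which fails only for a proportion $O(1/R)$ of the couples of terms. Hence the averages converge in probability to the limits of their expectations. The limit of $A(F_A)$ is $A$, and the limiting fourth moment in a unit direction $\theta$ is $3\ps{\theta,\Sigma\theta}^2\leq3\|\Sigma\|^2<L$. Consequently
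\begin{equation}\label{eq:lln}
\mathbb P(f_A\in\cF_k)\to1,\qquad J(f_A)\to J(A)\ \text{in probability}.
\end{equation}

Given a design, let $P_A$ be the law of the data, including the auxiliary variable, when the model is $f_A$. A second run in a visited cell returns a known value. For $R\geq N$ we may therefore assume that the runs fall in distinct cells. We write $d_H$ for the Hellinger distance, that is, the $L^2$ distance between square roots of densities. It bounds the total variation distance.

\begin{lem}\label{lem:lecam}
Suppose that two random models belong to $\cF_k$ with probability tending to one as $R\to\infty$, and that their indices converge in probability to constants $j$ and $j'$. Suppose that, for every design with $N$ runs and all large $R$, the two laws of the data are at Hellinger distance at most $h$. Then $\cR_{k,N}(J)\geq(1-h)|j-j'|/2$.
\end{lem}

\begin{proof}
This is Le Cam's argument. We may assume $|\widehat J|\leq\sup|J|$. Integrating $|\widehat J-j|+|\widehat J-j'|\geq|j-j'|$ against the minimum of the two laws gives $\E|\widehat J-j|+\E'|\widehat J-j'|\geq(1-h)|j-j'|$. Each expectation is at most the maximal risk of $\widehat J$ on $\cF_k$, plus a term that vanishes as $R\to\infty$.
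\end{proof}

\subsection{Changing one block}
The lower bounds rest on the following estimate.

\begin{proposition}\label{prop:block}
Let $m\geq1$, and let $A,A'\in\cA_d$ be interior, with $\mu_m(A)=\mu_m(A')$. There is a constant $C$ such that, for all $n>d$, $N\geq n^{1/4}$ and $R\geq N$, and for every design with $N$ runs,
\[d_H\big(P_{A\oplus W_{n-d}},P_{A'\oplus W_{n-d}}\big)\leq C\Big(\frac Nn\Big)^{(m+1)/2}.\]
\end{proposition}

We shall use three classical facts.
\begin{itemize}
\item[(F1)] A polynomial of degree $j$ in the entries of real symmetric matrices $B_1,\ldots,B_q$ that is invariant under simultaneous orthogonal conjugation is a polynomial in the traces of products of at most $j$ of these matrices \cite{procesi}.
\item[(F2)] If $N\leq n$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}.
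\item[(F3)] Under the standard Gaussian law on $\R^n$, $\Var(w)\leq\E|\nabla w|^2$ for every smooth square integrable function $w$ (the Gaussian Poincar\'e inequality).
\end{itemize}
We also need a uniform version of Laplace's method for complex phases.

\begin{lem}\label{lem:laplace}
Let $r\geq1$ and $\alpha>0$, and let $\mathcal B$ be the unit ball of $\R^r$. There are positive constants $\alpha_0,\Lambda_0,C$ with the following property. If $h$ and $g$ are holomorphic on $\{s\in\C^r:|s|<3\}$, if $|h(s)-\frac14\sum_js_j^2|\leq\alpha_0$ on this set, and if $\Lambda\geq\Lambda_0$, then
\[\Big|\int_{\mathcal B}e^{-\Lambda h}\Big|\geq e^{-\alpha\Lambda},\qquad\Big|\int_{\mathcal B}g\,e^{-\Lambda h}\Big|\leq C\sup|g|\,\Big|\int_{\mathcal B}e^{-\Lambda h}\Big| .\]
\end{lem}

\begin{proof}
Let $e(s)=h(s)-\frac14\sum_js_j^2$. By Cauchy's estimates, the first two derivatives of $e$ are $O(\alpha_0)$ on $\{|s|\leq2\}$. For small $\alpha_0$, the map $s\mapsto-2\nabla e(s)$ is a contraction of the closed complex unit ball. Its fixed point $s_*$ is a critical point of $h$, with $s_*=O(\alpha_0)$ and $h(s_*)=O(\alpha_0)$. Taylor's formula gives
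\begin{equation}\label{eq:taylor}
\big|h(s_*+y)-h(s_*)-\tfrac14|y|^2\big|\leq C\alpha_0|y|^2,\qquad y\in\mathcal B .
\end{equation}
For a holomorphic function $G$, the divergence theorem gives
\[\frac{d}{dt}\int_{\mathcal B}G(y+ts_*)\,dy=\int_{\partial\mathcal B}G(y+ts_*)\,(s_*\cdot y)\,dS(y).\]
If $\alpha_0$ is small, then $\mathrm{Re}\,h(y+ts_*)\geq1/5$ for $y\in\partial\mathcal B$ and $0\leq t\leq1$. Hence
\[\int_{\mathcal B}g\,e^{-\Lambda h}=\int_{\mathcal B}(g\,e^{-\Lambda h})(s_*+y)\,dy+O\big(e^{-\Lambda/5}\sup|g|\big).\]
Put $I=\Lambda^{-r/2}e^{-\Lambda h(s_*)}$. By \eqref{eq:taylor}, the last integral has modulus at most $C|I|\sup|g|$. For $g=1$, its quotient by $I$ differs from $\int_{|y|\leq\sqrt\Lambda}e^{-|y|^2/4}dy$ by at most $\int_{\R^r}e^{-|y|^2/4}(e^{C\alpha_0|y|^2}-1)\,dy$, which tends to zero with $\alpha_0$. So its modulus is at least $c|I|$. Since $|I|\geq\Lambda^{-r/2}e^{-C\alpha_0\Lambda}$, both claims follow by taking $\alpha_0$ small and then $\Lambda_0$ large.
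\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Call the two laws $P$ and $P'$. A prime marks the objects attached to $A'$. By conditioning on the auxiliary variable, we may assume that the design is a deterministic function of the observations. Set $B_\vv=A_\vv/\sigma-\Id$, and fix $\kappa\geq1$ such that all the matrices $\Id+B_\vv$ and $\Id+B'_\vv$ have their spectrum in $[1/\kappa,\kappa]$. Products of at most $m$ factors have the same traces for $(B_\vv)$ and for $(B'_\vv)$. The constants below depend only on $\kappa$, $d$ and $m$.

Let
\[\delta=C_0\sqrt{N/n},\qquad\Lambda=n\delta^2=C_0^2N,\]
where $C_0\geq1$ is chosen in Step 2. Since $d_H\leq\sqrt2$, we may assume that $\delta$ is smaller than any given constant. Then $n$ is large, and so are $N\geq n^{1/4}$ and $\Lambda$. Moreover, any fixed power of $n$ times $e^{-cN}$ is $O(\delta^j)$ for every fixed $j$.

\medskip
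$\bullet$ {\bf Step 1. The likelihood.} First fix points $x_1,\ldots,x_a$ in distinct cells, with $a\leq N$. Let $K_\vv$ be the $a\times a$ matrix with entries $\sigma\mathbf 1\{\bar x_{i,\vv}=\bar x_{j,\vv}\}$. These matrices are positive semidefinite, and $K_{\{1,\ldots,p\}}=\sigma\Id$. Write the Cholesky factorization $\sum_\vv K_\vv=GG^t$, and set $Q_\vv=G^{-1}K_\vv(G^{-1})^t$. Then $Q_\vv\geq0$ and $\sum_\vv Q_\vv=\Id$. Define
\[\bB=\sum_\vv Q_\vv\otimes B_\vv,\qquad\bT=\Id-(\Id+\bB)^{-1}.\]
Whatever the points are,
\begin{equation}\label{eq:BT}
\kappa^{-1}\Id\leq\Id+\bB\leq\kappa\,\Id,\qquad(1-\kappa)\Id\leq\bT\leq(1-\kappa^{-1})\Id .
\end{equation}

Put the $a$ observations in the rows of an $a\times n$ matrix, and multiply it on the left by $G^{-1}$. Call the result $\xi$ and its rows $\xi_1,\ldots,\xi_a$. Write $\xi O=(Z,Z^\perp)$, where $Z=\xi U$ and $U$ consists of the first $d$ columns of $O$. Given $O$, the matrices $Z$ and $Z^\perp$ are independent, $Z^\perp$ is standard Gaussian, and $Z\in\R^a\otimes\R^d$ is centered Gaussian with covariance $\Id+\bB$. Hence the density of $\xi$ with respect to the standard Gaussian law $P_0$ is
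\begin{equation}\label{eq:lik}
\cL_a=\int\ell(U)\,dO,\qquad\ell(U)=\det(\Id+\bB)^{-1/2}\exp\big(\tfrac12\ps{\xi U,\bT\,\xi U}\big).
\end{equation}

Now let the design be sequential. Since $G$ is lower triangular, the rows $\xi_1,\ldots,\xi_{a-1}$ do not change when a new point is added. They determine the first $a-1$ observations, and hence $x_a$. Given $O$ and the past, the law of $\xi_a$ is the one computed for the fixed points $x_1,\ldots,x_a$. Multiplying these conditional densities and integrating over $O$, we see that \eqref{eq:lik} remains the density of $(\xi_1,\ldots,\xi_a)$, with $\bB$ evaluated at the points actually chosen.

The matrix $\bB$ in $\cL_a$ does not depend on the last row $\xi_a$. From now on, $\nabla$ is the gradient with respect to that row.

\medskip
$\bullet$ {\bf Step 2. A typical event.} Let $H=\xi\xi^t/n-\Id_a$ and $\Omega_a=\{\|H\|\leq\delta\}$. Note that $\Omega_N\subset\Omega_a$. Take $a=N$ and work under $P$, given $O$. By the conditional laws of Step 1, $Z^\perp$ is still standard Gaussian. Likewise, $Z$ read row by row is the image of a standard Gaussian vector of $\R^{Nd}$, its vector of innovations, by the Cholesky factor of $\Id+\bB$. So $\|Z\|_2^2$ is at most $\kappa$ times a $\chi^2_{Nd}$ variable. Now $\xi\xi^t=ZZ^t+Z^\perp(Z^\perp)^t$. By (F2) with $t=\sqrt N$, we can choose $C_0$ such that $P(\Omega_a^c)\leq Ce^{-cN}$ for all $a\leq N$. We also have $\E_P\|\xi\|_2^8\leq Cn^8$.

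By \eqref{eq:BT} and \eqref{eq:lik}, $|\nabla\log\cL_a|\leq\kappa\|\xi\|_2$ everywhere. Cauchy--Schwarz gives
\begin{equation}\label{eq:bad}
\E_P\big(|\nabla\log\cL_a|^4\,\mathbf 1_{\Omega_a^c}\big)\leq Cn^4e^{-cN}.
\end{equation}
The same holds for $P'$ and $\cL'_a$. In Steps 3 and 4 we prove that, on $\Omega_a$,
\begin{equation}\label{eq:score}
|\nabla\log\cL_a|+|\nabla\log\cL'_a|\leq\frac{C}{\sqrt n},\qquad|\nabla\log\cL_a-\nabla\log\cL'_a|\leq\frac{C\delta^m}{\sqrt n}.
\end{equation}
These are deterministic inequalities. To prove them, fix the points and a matrix $\xi$ with $\|H\|\leq\delta$.

\medskip
$\bullet$ {\bf Step 3. An integral of fixed dimension.} The formula for $\ell(U)$ makes sense for every $n\times d$ matrix. Let $\widetilde U$ have independent $\mathcal N(0,1/n)$ entries. For a real symmetric matrix $\Theta$ of size $d$, set
\[\Psi(\Theta)=\E\Big[\ell(\widetilde U)\exp\Big(\frac{in}2\Tr\big(\Theta(\Id-\widetilde U^t\widetilde U)\big)\Big)\Big].\]
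Let $\Pi=\Id-n^{-1}(\xi^t\otimes\Id)\bT(\xi\otimes\Id)$, a matrix of size $nd$. By \eqref{eq:BT}, its spectrum lies in $[1/(2\kappa),2\kappa]$ when $\delta$ is small, and this remains true in a neighbourhood of $\xi$. Gaussian integration gives
\begin{equation}\label{eq:psi1}
\Psi(\Theta)=e^{in\Tr(\Theta)/2}\det(\Id+\bB)^{-1/2}\det(\Pi+i\,\Id\otimes\Theta)^{-1/2},
\end{equation}
with the branch that is continuous in $\Theta$ and positive at zero. The symmetric matrix $\Pi^{-1/2}(\Id\otimes\Theta)\Pi^{-1/2}$ has at least $n$ eigenvalues of modulus at least $\|\Theta\|/(2\kappa)$. Therefore
\begin{equation}\label{eq:decay}
|\Psi(\Theta)|\leq\Psi(0)\,(1+c\|\Theta\|_2^2)^{-n/4}.
\end{equation}

In the polar decomposition of $\widetilde U$, the orthonormal factor has the law of $U$ and is independent of $\widetilde U^t\widetilde U$. Consider the law of $\widetilde U^t\widetilde U$ weighted by $\ell(\widetilde U)$. It has a density that is continuous at $\Id$, where its value is $\cL_a$ times the Wishart density. By \eqref{eq:decay} we may use Fourier inversion, and we get
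\[\cL_a=c_{n,d}\int\Psi(\Theta)\,d\Theta,\]
where $c_{n,d}>0$ depends only on $n$ and $d$.

Put $S=\Id+i\Theta$ and $\Delta=(\Id+H)\otimes S^{-1}-\Id$. Using $\det(\Id-MM')=\det(\Id-M'M)$ and $\bT(\Id+\bB)=\bB$, we can rewrite \eqref{eq:psi1} as
\begin{equation}\label{eq:psi2}
\Psi(\Theta)=\exp\Big(-\frac n2\Tr(\log S-i\Theta)\Big)\det(\Id-\Delta\bB)^{-1/2}.
\end{equation}
At $\Theta=0$, the matrix $\Delta\bB$ has norm at most $\kappa\delta$ and size $ad\leq\Lambda d$. Hence $\Psi(0)\leq e^{C\delta\Lambda}$.

Fix a unit vector of $\R^n$, and let a dot denote the derivative as $\xi_a$ moves in that direction. The matrix $\dot H$ has rank at most $2$, and $\dot\Pi$ has rank at most $2d$. Since $\|\xi\|\leq2\sqrt n$,
\[\|\dot H\|_1+\|\dot\Pi\|_1\leq C/\sqrt n .\]
As $\|(\Pi+i\,\Id\otimes\Theta)^{-1}\|\leq2\kappa$, formula \eqref{eq:psi1} gives $|\dot\Psi|\leq C|\Psi|/\sqrt n$ for every $\Theta$. In particular we may differentiate under the integral.

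Identify the real symmetric matrices with $\R^r$, $r=d(d+1)/2$, by an orthonormal basis, and write $\Theta=\delta s$. For $|s|>1$, Bernoulli's inequality gives
\[(1+c\delta^2|s|^2)^{-n/4}\leq(1+c\delta^2)^{-n/8}\big(1+c\Lambda|s|^2/(8r)\big)^{-r}.\]
So there is $\alpha>0$ such that, for $\delta$ small,
\begin{equation}\label{eq:tail}
\int_{|s|>1}\big(|\Psi(\delta s)|+\sqrt n\,|\dot\Psi(\delta s)|\big)\,ds\leq Ce^{-2\alpha\Lambda}.
\end{equation}

\medskip
$\bullet$ {\bf Step 4. Cancellation of the first $m$ orders.} Let $s$ now be complex with $|s|<3$. With $S=\Id+i\delta s$ we have $\|\Delta\|\leq C\delta$. Introduce a complex parameter $z$ with $|z|<c_0/\delta$, where $c_0$ is a small constant. Then $\|z\Delta\bB\|\leq Cc_0\leq1/2$, and we can define
\begin{align*}
h_z(s)&=\frac1{2\delta^2}\Tr(\log S-i\delta s)+\frac1{2\Lambda}\Tr\log(\Id-z\Delta\bB),\\
g_z(s)&=\frac z2\Tr\big((\Id-z\Delta\bB)^{-1}(\dot H\otimes S^{-1})\bB\big).
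\end{align*}
Both functions are holomorphic in $(z,s)$. Since $ad\leq\Lambda d$,
\[\big|h_z(s)-\tfrac14\Tr(s^2)\big|\leq C(\delta+c_0),\qquad|g_z(s)|\leq C|z|/\sqrt n .\]
Choose $c_0$ so small that Lemma \ref{lem:laplace} applies, with the $\alpha$ of \eqref{eq:tail}, for all small enough $\delta<c_0$. Then
\[\gamma(z)=\int_{\mathcal B}g_z\,e^{-\Lambda h_z}\Big/\int_{\mathcal B}e^{-\Lambda h_z}\]
is holomorphic on $\{|z|<c_0/\delta\}$, and $|\gamma(z)|\leq C|z|/\sqrt n$. By \eqref{eq:psi2}, $\Psi(\delta s)=e^{-\Lambda h_1(s)}$ and $\dot\Psi(\delta s)=g_1(s)\Psi(\delta s)$ on $\mathcal B$. From \eqref{eq:tail} and the first bound of Lemma \ref{lem:laplace}, we obtain
\begin{equation}\label{eq:gamma}
\dot\cL_a/\cL_a=\gamma(1)+O\big(e^{-\alpha\Lambda}/\sqrt n\big).
\end{equation}
This and its analogue for $A'$ prove the first half of \eqref{eq:score}.

Keep $\xi$, the direction and the $Q_\vv$ fixed, and regard $(B_\vv)$ as a variable. In the numerator and the denominator of $\gamma$, the coefficient of $z^j$ is a homogeneous polynomial of degree $j$ in $(B_\vv)$. The constant term of the denominator is nonzero and does not depend on $(B_\vv)$. Hence the coefficient of $z^j$ in $\gamma$ is also a homogeneous polynomial of degree $j$. If all the $B_\vv$ are conjugated by one orthogonal matrix, conjugating $s$ by the same matrix restores the integrands. This change of variable preserves $\mathcal B$ and Lebesgue measure. So the polynomial is invariant.

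By (F1), applied to real and imaginary parts, $\gamma$ and its analogue $\gamma'$ for $A'$ have the same Taylor coefficients up to order $m$. Their difference is bounded by $C/(\delta\sqrt n)$ on a disc of radius $c_0/\delta$. Schwarz's lemma gives
\[|\gamma(1)-\gamma'(1)|\leq\frac{C}{\delta\sqrt n}\Big(\frac{\delta}{c_0}\Big)^{m+1}.\]
With \eqref{eq:gamma}, and since the direction was arbitrary, this completes the proof of \eqref{eq:score}.

\medskip
$\bullet$ {\bf Step 5. Summing over the runs.} Set $\cL_0=\cL'_0=1$. Fix $\xi_1,\ldots,\xi_{a-1}$, and consider
\[w=(\cL_a/\cL_{a-1})^{1/2},\qquad w'=(\cL'_a/\cL'_{a-1})^{1/2}\]
as functions of a standard Gaussian vector $\xi_a$. Write $\E_a$, $\Var_a$ and $\Cov_a$ for integration in this vector. Then $\E_aw^2=\E_aw'^2=1$ and $\nabla w=\frac12w\nabla\log\cL_a$. Put
\[\zeta_a=\E_a(w-w')^2,\qquad b_a=\E_a\big(w^2|\nabla\log\cL_a|^2\,\mathbf 1_{\Omega_a^c}\big),\]
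and define $b'_a$ likewise. We claim that
\begin{equation}\label{eq:onestep}
\zeta_a\leq C\delta^{2m}/n+4(b_a+b'_a).
\end{equation}
Since $\zeta_a\leq2$, we may assume $b_a+b'_a\leq1/2$. By (F3) and \eqref{eq:score}, $\Var_a(w)\leq C/n+b_a/4\leq1/4$, and the same holds for $w'$. Hence $\E_a(w+w')\geq\sqrt3$ and $\Var_a(w+w')\leq1$. The identity $\E_a(w^2-w'^2)=0$ reads
\[\E_a(w-w')\,\E_a(w+w')=-\Cov_a(w-w',w+w').\]
It follows that $\zeta_a\leq2\Var_a(w-w')$. On $\Omega_a$ write
\[2\nabla(w-w')=w\,(\nabla\log\cL_a-\nabla\log\cL'_a)+(w-w')\nabla\log\cL'_a,\]
and on $\Omega_a^c$ bound $\nabla w$ and $\nabla w'$ separately. Then (F3) and \eqref{eq:score} give
\[\zeta_a\leq C\delta^{2m}/n+(C/n)\,\zeta_a+b_a+b'_a .\]
As $n$ is large, \eqref{eq:onestep} follows.

The affinities $\E_{P_0}\sqrt{\cL_a\cL'_a}$ telescope, so that
\[d_H(P,P')^2=\sum_{a=1}^N\E_{P_0}\Big(\sqrt{\cL_{a-1}\cL'_{a-1}}\;\zeta_a\Big).\]
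The variable $b_a$ is a conditional expectation under $P$. By Cauchy--Schwarz, Jensen's inequality and \eqref{eq:bad},
\[\E_{P_0}\Big(\sqrt{\cL_{a-1}\cL'_{a-1}}\;b_a\Big)\leq(\E_Pb_a^2)^{1/2}\leq Cn^2e^{-cN},\]
and similarly for $b'_a$. We conclude that
\[d_H(P,P')^2\leq CN\delta^{2m}/n+CNn^2e^{-cN}\leq C\delta^{2m+2}.\qedhere\]
\end{proof}

\subsection{Proof of the lower bounds}
Let $m\geq0$ and $0<\epsilon<1/2$. Choose $A,A'$ with $\mu_m(A)=\mu_m(A')$ and $|J(A)-J(A')|>\omega_m(J)-\epsilon$. By replication they have the same size $d$. Replacing them by $(1-\tau)A+\tau W_d$ and $(1-\tau)A'+\tau W_d$ preserves the equality of the traces. By continuity, we may thus assume that both are interior. For large $k$ let $t=\lfloor(1-\epsilon)k/d\rfloor$, and consider the chain of interior families
\[A^{(j)}=A^{\oplus j}\oplus A'^{\oplus(t-j)}\oplus W_{k-td}\in\cA_k,\qquad0\leq j\leq t .\]
Definition \ref{def:reg} gives
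\begin{equation}\label{eq:gap}
|J(A^{(t)})-J(A^{(0)})|\geq\omega_m(J)-\epsilon-2\eta(2\epsilon).
\end{equation}

Let $n=k-td+d$, so that $\epsilon k\leq n\leq k$. Up to the order of the coordinates, two consecutive families of the chain are $(A\oplus W_{n-d})\oplus D$ and $(A'\oplus W_{n-d})\oplus D$, with the same $D$. Given access to $f_{A\oplus W_{n-d}}$, one can append an independent copy of $F_D$ and apply an independent Haar matrix of size $k$. This simulates $f_{(A\oplus W_{n-d})\oplus D}$ run by run, and the same operation works for $A'$. The Hellinger distance cannot increase under this operation. If $m\geq1$ and $N\geq k^{1/4}$, Proposition \ref{prop:block} and the triangle inequality therefore give, for every design,
\begin{equation}\label{eq:chain}
d_H(P_{A^{(i)}},P_{A^{(j)}})\leq C_1|i-j|\,(N/k)^{(m+1)/2},
\end{equation}
where $C_1$ does not depend on $k$, $N$, $R$ or the design.

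\begin{proof}[Proof of Theorem \ref{thm:exact}]
Only the lower bound remains. Since $m\geq2$, we may replace $N$ by $\max(N,\lceil k^{1/4}\rceil)$ and still have $k(N/k)^{(m+1)/2}\to0$. By \eqref{eq:chain}, $d_H(P_{A^{(0)}},P_{A^{(t)}})\to0$ uniformly over the designs. Lemma \ref{lem:lecam}, \eqref{eq:lln} and \eqref{eq:gap} give
\[\liminf_{k\to\infty}\cR_{k,N}(J)\geq\tfrac12\big(\omega_m(J)-\epsilon-2\eta(2\epsilon)\big).\]
Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
It remains to prove part 1, which also gives the necessity in part 3. We have $\omega_{m-1}(J)>0$. Build the chain with $m-1$ in place of $m$, and fix $\epsilon$ so that the right-hand side of \eqref{eq:gap} is a constant $c_1>0$.

\medskip
{\bf a) The term $N^{-1/2}$.} For $\theta\in[0,\pi/2]$, attach to each cell an independent coin with success probability $\sin^2\theta$. Take independent fields $F_{A^{(t)}}$ and $F_{A^{(0)}}$. Let $f_\theta$ equal the first field on the successful cells and the second elsewhere. The averaging argument of Section \ref{sec:random} applies to $f_\theta$. Its limiting covariance and fourth moments are convex combinations of those of the two fields. Hence $f_\theta\in\cF_k$ with probability tending to one, and $J(f_\theta)$ converges in probability to a constant $j(\theta)$, with $|j(\pi/2)-j(0)|\geq c_1$.

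The data are a function of the auxiliary variable, the two fields and the $N$ independent coins met in succession. The squared Hellinger distance between the laws of the data for $\theta$ and $\theta'$ is thus at most
\[2\big(1-\cos^N(\theta-\theta')\big)\leq N(\theta-\theta')^2 .\]
Cut $[0,\pi/2]$ into $\lceil\pi\sqrt N\rceil$ equal intervals. Across one of them, $j$ changes by at least $c_1/\lceil\pi\sqrt N\rceil$. Lemma \ref{lem:lecam} with $h=1/2$ gives $\cR_{k,N}(J)\geq c/\sqrt N$. This is enough if $m\leq2$.

\medskip
{\bf b) The term $k^{m/2-1}N^{-m/2}$, for $m\geq3$.} Suppose first that $k^{1/4}\leq N\leq c_2k$, with $c_2$ so small that
\[s=\min\Big(t,\ \Big\lfloor\frac{(k/N)^{m/2}}{2C_1}\Big\rfloor\Big)\geq1 .\]
Cut the chain into at most $2t/s$ pieces of length at most $s$. Across one of them, $J$ changes by at least $c_1s/(2t)$. By \eqref{eq:chain}, the laws at its two ends are at Hellinger distance at most $1/2$. Lemma \ref{lem:lecam} gives
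\[\cR_{k,N}(J)\geq\frac{c_1s}{8t}\geq c\min\big(1,k^{m/2-1}N^{-m/2}\big).\]
For $N=\lceil k^{1/4}\rceil$ and large $k$, this minimum equals $1$, so monotonicity covers all smaller $N$. For $N>c_2k$, the term under study is $O(1/N)$, and a) applies.
\end{proof}

\begin{rmk}
Theorem \ref{thm:exact} still holds if each run returns an integral $\int f\,d\nu_a$, for a finite signed measure $\nu_a$ chosen sequentially. This covers exact values of conditional expectations and exact polynomial chaos coefficients. Indeed, one may assume that the vectors of cell masses of the $\nu_a$ are linearly independent. In Step 1 one then takes $(K_\vv)_{ij}=\sigma\iint\mathbf 1\{\bar x_\vv=\bar y_\vv\}\,d\nu_i(x)\,d\nu_j(y)$, and the rest of the proof is unchanged.
\end{rmk}

\section{About the choice of an index}\label{sec:choice}
From now on $\uu$ is a nonempty proper subset of $\{1,\ldots,p\}$.

\subsection{Weighted traces}
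For a positive continuous function $\varphi$ on $[\lambda,1]$, consider the regular index
\[S^\uu[\varphi]=\frac{\Tr(\varphi(\Sigma)C_\uu)}{\Tr(\varphi(\Sigma)\Sigma)} .\]
It is the $M$-sensitivity measure of \cite{gjkl}, with a matrix $M=\varphi(\Sigma)$ that depends on the model. It lies in $[0,1]$, respects the Hoeffding decomposition, and is the Sobol index when $k=1$. The choice $\varphi(x)=x^{\beta-1}$ gives indices that are also invariant under scaling:
\[S^\uu_\beta=\frac{\Tr(\Sigma^{\beta-1}C_\uu)}{\Tr(\Sigma^\beta)},\qquad\beta\in\R .\]
In particular $S^\uu_1=S^\uu$ and $S^\uu_0=T^\uu$.

\begin{proposition}\label{prop:poly}
For every $m\geq1$,
\[\omega_m(S^\uu[\varphi])=\min_{\deg Q\leq m-1}\ \max_{\lambda\leq x\leq1}\Big|1-\frac{Q(x)}{\varphi(x)}\Big|,\]
where $Q$ is a polynomial. In particular, $S^\uu_\beta$ has degree $\beta$ if $\beta$ is a positive integer, and infinite degree otherwise.
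\end{proposition}

\begin{proof}
Call the right-hand side $e$. A small positive constant $Q$ shows that $e<1$. Let $Q$ be optimal and put $\varrho=(1+e)/(1-e)$. For $A\in\cA_k$ set
\[a=k^{-1}\Tr(\varphi(\Sigma)C_\uu),\qquad b=k^{-1}\Tr(\varphi(\Sigma)(\Sigma-C_\uu)),\]
so that the index is $a/(a+b)$. Since $C_\uu\geq0$, the number $k^{-1}\Tr(Q(\Sigma)C_\uu)$ lies between $(1-e)a$ and $(1+e)a$. It is determined by $\mu_m(A)$. The same holds for $\Sigma-C_\uu$ and $b$. If $\mu_m(A')=\mu_m(A)$, we get $a'\geq a/\varrho$ and $b'\leq\varrho b$. Hence
\[\frac a{a+b}-\frac{a'}{a'+b'}\leq\frac{(\varrho^2-1)ab}{(a+b)(a+\varrho^2b)}\leq\frac{\varrho-1}{\varrho+1}=e .\]

Conversely, let $e>0$. By the Hahn--Banach theorem, there is a signed measure $\pi$ on $[\lambda,1]$, of total variation one, such that $\int d\pi=e$ and $\int x^j\varphi(x)^{-1}d\pi=0$ for $0\leq j<m$. Let $\nu$ be the positive multiple of $(x\varphi(x))^{-1}\pi$ with total variation one. Then $\int x^jd\nu=0$ for $1\leq j\leq m$. Choose points $x_1,\ldots,x_k\in[\lambda,1]$ and a set $E$ of their indices, both depending on $k$, so that $k^{-1}\sum_{i\in E}\delta_{x_i}\to\nu_+$ and $k^{-1}\sum_{i\notin E}\delta_{x_i}\to\nu_-$ weakly. Put
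\[A_\uu=\diag(x_i\mathbf 1_{i\in E}),\qquad A_{\sim\uu}=\diag(x_i\mathbf 1_{i\notin E}),\]
and let the other matrices be zero. Let $A'$ be obtained by exchanging these two matrices. Mixed products vanish, so $\mu_m(A)-\mu_m(A')\to0$. The difference of the indices tends to $\int x\varphi\,d\nu/\int x\varphi\,d|\nu|=e$. Lemma \ref{lem:approx} gives $\omega_m(S^\uu[\varphi])\geq e$.
\end{proof}

\begin{cor}\label{cor:T}
Let $\rho=(1+\sqrt\lambda)/(1-\sqrt\lambda)$. Under the assumptions of Theorem \ref{thm:exact} on $k$, $N$ and $m$,
\[\cR_{k,N}(T^\uu)\longrightarrow\frac1{\rho^m+\rho^{-m}} .\]
\end{cor}

\begin{proof}
For $\varphi(x)=1/x$, Proposition \ref{prop:poly} asks for the least uniform norm on $[\lambda,1]$ of a polynomial of degree at most $m$ that equals $1$ at $0$. By Chebyshev's extremal property, this is the reciprocal of the value of the $m$th Chebyshev polynomial at $(1+\lambda)/(1-\lambda)$, that is, $2/(\rho^m+\rho^{-m})$.
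\end{proof}

Table \ref{tab} gives some values of this limit. In all these regimes the risk of $S^\uu$ tends to zero.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Number of runs & $\lambda=1/4$ & $\lambda=1/100$\\ \hline
$1\ll N\ll k^{1/3}$ & 0.110 & 0.462\\
$k^{1/3}\ll N\ll k^{1/2}$ & 0.037 & 0.421\\
$k^{1/2}\ll N\ll k^{3/5}$ & 0.012 & 0.373\\
$k^{3/5}\ll N\ll k^{2/3}$ & 0.004 & 0.323\\ \hline
\end{tabular}
\caption{Limit of the minimax risk of $T^\uu$. The constant guess $1/2$ has maximal risk $0.5$.}
\label{tab}
\end{table}

\subsection{Indices whose cost is free of the dimension}
Say that a regular index $J$ is \emph{dimension-free} if $\sup_k\cR_{k,N}(J)\to0$ as $N\to\infty$. This is a precise form of the second criterion of \cite{gjkl}.

\begin{thm}\label{thm:free}
Let $J$ be a regular index.
\begin{enumerate}
\item $J$ is dimension-free if and only if its degree is at most two. Otherwise $\liminf_k\cR_{k,N}(J)>0$ whenever $N=o(k^{1/3})$. If the degree is infinite, the same is true whenever $N=O(k^\alpha)$ with $\alpha<1$.
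\item $S^\uu[\varphi]$ is dimension-free if and only if $\varphi$ is affine. In particular, $S^\uu_\beta$ is dimension-free if and only if $\beta\in\{1,2\}$.
\item Suppose that $J=\Tr(M(\Sigma)C_\uu)/\Tr(M(\Sigma)\Sigma)$, where $M(\Sigma)$ is any symmetric matrix depending on $\Sigma$ for which the denominator is nonzero. If $J$ is dimension-free, then $M(\Sigma)$ is a linear combination of $\Id$ and $\Sigma$. Thus $J$ is an affine combination of $S^\uu_1$ and $S^\uu_2$, with coefficients depending only on $\Sigma$.
\end{enumerate}
\end{thm}

\begin{proof}
If $\omega_2(J)=0$, use \eqref{eq:upper}, Lemma \ref{lem:approx} and the bound $\varepsilon_2(k,N)\leq2/\sqrt N$. The rest of part 1 follows from Theorem \ref{thm:exact} and the monotonicity of the risk in $N$. Part 2 then follows from Proposition \ref{prop:poly}.

For part 3, fix $\Sigma$ and a small symmetric matrix $E$ with $\Tr(E)=\Tr(\Sigma E)=0$. Consider the two families given by $A_\uu=\Sigma/2\pm E$ and $A_{\sim\uu}=\Sigma/2\mp E$, with all other matrices zero. They have the same $\mu_2$, and hence the same index. So $\Tr(M(\Sigma)E)=0$ for all such $E$, which proves the claim.
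\end{proof}

\begin{rmk}
The Frobenius ratio $\|C_\uu\|_2/\|\Sigma\|_2$ is dimension-free by part 1. It is not linear in $C_\uu$, so part 3 does not apply to it.
\end{rmk}

\section{Outputs in a Hilbert space}\label{sec:func}
Let $\mathbb H$ be a separable Hilbert space of infinite dimension, and fix $L_*>3$. Let $\cF_{\mathbb H}$ be the set of $\mathbb H$-valued models that satisfy \eqref{eq:kurt} and have $\Sigma\neq0$. We make no assumption on the scale or the decay of the eigenvalues of $\Sigma$. The index $S^\uu_\beta$ is defined on $\cF_{\mathbb H}$ for every real $\beta\geq1$. Let $\cR_{\mathbb H,N}(S^\uu_\beta)$ be its minimax risk on this class, over all designs with $N$ runs.

\begin{thm}
If $\beta\in\{1,2\}$, then $\cR_{\mathbb H,N}(S^\uu_\beta)\leq C/\sqrt N$, where $C$ depends only on $L_*$. For every other $\beta\geq1$,
\[\inf_{N\geq1}\cR_{\mathbb H,N}(S^\uu_\beta)>0 .\]
\end{thm}

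\begin{proof}
Let $\beta\in\{1,2\}$. Estimate $a=\Tr(\Sigma^{\beta-1}C_\uu)$ and $b=\Tr(\Sigma^\beta)$ as in Section \ref{sec:upper}, recalling that $\Sigma=C_{\{1,\ldots,p\}}$. By Proposition \ref{prop:var}, both estimators have variance at most $Cb^2/N$. Let $\widehat S$ be their ratio, truncated to $[0,1]$, with $\widehat S=0$ if $\widehat b\leq0$. Considering separately the cases $\widehat b\geq b/2$ and $\widehat b<b/2$, we get
\[|\widehat S-S^\uu_\beta|\leq\frac2b\big(|\widehat a-a|+|\widehat b-b|\big),\]
which proves the first claim.

For the second claim, take $L=3$ and $\lambda=\sqrt{3/L_*}$. After an isometric embedding of $\R^k$ in $\mathbb H$, the class $\cF_k$ is contained in $\cF_{\mathbb H}$ for every $k$. For fixed $N$, Theorem \ref{thm:exact} gives
\[\cR_{\mathbb H,N}(S^\uu_\beta)\geq\lim_{k\to\infty}\cR_{k,\lceil k^{1/4}\rceil}(S^\uu_\beta)=\tfrac12\,\omega_2(S^\uu_\beta).\]
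This number does not depend on $N$, and it is positive by Proposition \ref{prop:poly}.
\end{proof}

\end{document}
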